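\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\g}{\gamma}

\title{\bf Platform competition for throughput clears the market\\ when users are rationed by waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ platforms, with possibly different commissions, that compete in prices for a continuum of self-interested customers and workers. Imbalances are resolved by waiting, at a cost that is common to the users on each side of a platform and depends on its ratio of customers to workers. Loyalties are arbitrary, subject to continuity and support conditions on their distribution. We show that when platforms maximize throughput, the market-clearing prices are a strong Nash equilibrium, whichever equilibrium the users select. Under a regularity condition that handles ties among workers, they are the only pure Nash equilibrium. In a duopoly, without that condition, they are the only coarse correlated equilibrium and they maximize total throughput. Both duopoly conclusions can fail with three platforms, and market clearing then loses a factor of exactly two in total throughput in the worst case. In contrast, if matching is frictionless and platforms set prices and wages separately to maximize revenue, no logit market whose two sides differ in size has a pure equilibrium.
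\end{abstract}

\section{Introduction and related work}

Ride-hailing and delivery platforms compete for customers and for workers at the same time, and they often measure success by the number of transactions completed. A platform that pays its workers a fixed share of the fare has a single price with which to attract both groups. It is natural to ask where competition drives these prices, and how much it wastes.

Sood, Kulkarni and Moharir \cite{skm} study this question for two platforms, two admissible prices and a common commission. They allocate users so as to maximize aggregate utility. Since that allocation is not unique, they prescribe the fraction of customers served by each platform, which they call the loyalty. They prove that pure Nash equilibria exist whether platforms maximize throughput or revenue. They leave three questions open: allocations based on individual utility, asymmetric commissions, and the loss of efficiency caused by the intermediaries.

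We address all three for throughput competition, with any number of platforms and a continuum of prices. Every user has individual preferences over the platforms and joins the best one, taking the wait into account. Loyalty is then a property of preferences, and market shares are determined in equilibrium. The main restriction is that waiting costs are the same for all users on one side of a platform and depend only on its ratio of customers to workers.

The difficulty is that a price change propagates through the queues of the rivals. A platform that raises its price also raises its wage. This draws workers away from a rival, whose customers then wait longer and may move to the first platform in spite of its higher price. The resulting game has several leaders whose payoffs depend on a possibly non-unique equilibrium among followers. Such games need not have an equilibrium \cite{pf,ks}. Under Assumptions~\ref{as:users} and~\ref{as:wait} below, we prove the following.
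\begin{enumerate}
\item There is a unique competitive, or market-clearing, price vector. If any group of platforms departs from it, some member loses throughput, whichever equilibrium the users reach. If workers have no ties, or if their waiting costs are strictly monotone, there is no other pure Nash equilibrium (Theorem~\ref{th:main}).
\item In a duopoly, the competitive prices are the only coarse correlated equilibrium and the only equilibrium outcome of repeated play with a common discount factor. They also maximize total throughput (Theorem~\ref{th:duo}).
\item For every $n$, the competitive prices yield at least half of the largest possible total throughput. With three platforms this bound is tight, and other coarse correlated equilibria can appear (Theorem~\ref{th:three}).
\item The commission is the only source of welfare loss at the competitive prices. With zero commissions and integrable values and costs, they maximize welfare net of waiting (Proposition~\ref{pr:welfare}).
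\end{enumerate}
Revenue competition behaves differently when wages are set separately from prices. In a smooth market with frictionless matching, a pure equilibrium requires customers and workers to substitute between platforms in exactly the same proportions. This is impossible in a logit market whose sides differ in size (Theorem~\ref{th:rev}).

Most work on platform competition concerns profit, from the early models \cite{rt,cj} to the duopoly models of on-demand services in \cite{bdk,hl}. Ahmadinejad et al.\ \cite{ahm} ask when competition between two platforms with a shared pool of drivers reduces the number of rides. Stahl \cite{stahl} shows that identical profit-maximizing intermediaries may reach the Walrasian outcome or may corner the input market, depending on the elasticity of demand. Our results on throughput need no condition on elasticities, and no symmetry or concavity. They also contrast with Bertrand duopoly, where coarse correlated equilibria can sustain high prices \cite{nz}.

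We borrow several ideas. For fixed prices and frictionless matching, our allocation of users is an aggregate stable matching with money burning, whose existence and, in smooth markets, uniqueness are due to Galichon, Hsieh and coauthors \cite{ghj,ghs}. Theorem~\ref{th:alloc} is a variant of their results; our contribution concerns the game in which the prices are chosen. Comparing total demand over sets of substitutes is a standard technique \cite{bgh}. The efficient choice of waiting times parallels competitive search \cite{moen}. That rationing spillovers can destroy pure equilibria is known in one-sided markets \cite{friedman,benassy}, and Theorem~\ref{th:rev} is a two-sided counterpart.

Section~\ref{se:model} describes the model and Section~\ref{se:alloc} the allocation of users. Sections~\ref{se:thr} and~\ref{se:rev} treat throughput and revenue. Section~\ref{se:disc} discusses welfare and the setting of \cite{skm}, and Section~\ref{se:sum} concludes. The equilibrium theorems are proved in the Appendix.

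\section{Problem setting}\label{se:model}

There are $n\ge2$ platforms. In each period a continuum of customers and a continuum of workers arrive, and each of them seeks one transaction. A transaction pairs one customer with one worker. We study steady states. For a vector $N$ and a set $T$ of platforms, we write $N(T)=\sum_{i\in T}N_i$ and let $T^c$ denote the remaining platforms.

\subsection{Supply and demand}

A customer is described by values $v\in\R^n$ and a worker by costs $s\in\R^n$, with one coordinate for each platform. The two populations are finite nonzero measures $\mu$ and $\nu$, of total masses $|\mu|$ and $|\nu|$. We use the following notation.
\begin{enumerate}
\item $P_i\in(-\infty,\infty]$: the \emph{effective price} at Platform $i$, including the cost of waiting.
\item $W_i\in\R$: the \emph{effective wage} at Platform $i$, net of the cost of waiting.
\item $D_i(P)$: the mass of customers choosing Platform $i$, when Platform $j$ gives utility $v_j-P_j$ and staying out gives $0$. We write $D_T=\sum_{i\in T}D_i$.
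\item $\Sup(W)$: the set of possible vectors of masses of workers choosing the platforms, when Platform $j$ gives utility $W_j-s_j$ and staying out gives $0$. Indifferent workers may split in any way.
\end{enumerate}

\begin{assumption}[Supply and demand]\label{as:users}\leavevmode
\begin{enumerate}
\item[a.] The measure $\mu$ has an everywhere positive density.
\item[b.] Each one-dimensional marginal of $\nu$ has no atoms. The support of $\nu$ is connected and contains points at which $\min_i s_i$ is arbitrarily large.
\end{enumerate}
\end{assumption}

The difference $v_i-v_j$ measures a customer's loyalty to Platform $i$ over Platform $j$. Workers may have loyalties too. They may also be pure \emph{freelancers}, with $s_1=\dots=s_n$ and a continuous supply curve that increases strictly once it is positive. Another example is a \emph{logit market}, in which $\Sup(W)=\{S(W)\}$ and, for constants $\alpha_i,\eta_i$ and $\sigma,\tau>0$,
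\[
D_i(P)=\frac{|\mu|\,e^{(\alpha_i-P_i)/\sigma}}{1+\sum_j e^{(\alpha_j-P_j)/\sigma}},\qquad
S_i(W)=\frac{|\nu|\,e^{(W_i-\eta_i)/\tau}}{1+\sum_j e^{(W_j-\eta_j)/\tau}}.
\]

\subsection{Platform's objective}

Platform $i$ announces an \emph{offer} $a_i=(p_i,w_i)\in\R^2$, consisting of a price and a wage per transaction. It has a commission rate $1-\g_i$, where $0<\g_i\le1$. With a \emph{fixed commission}, as in \cite{skm}, it chooses $p_i$ and pays $w_i=\g_ip_i$. With a \emph{minimum commission}, it may choose any offer with $w_i\le\g_ip_i$. All our results on throughput hold for both strategy sets.

The \emph{throughput} $N_i$ is the mass of transactions per period at Platform $i$, and its \emph{revenue} is $(p_i-w_i)N_i$. The total throughput is $Q=\sum_iN_i$.

\subsection{Users' objective}

Each user chooses a platform, or stays out, to maximize his or her own utility. Let $\theta_i$ be the logarithm of the ratio of customers to workers present at Platform $i$. A customer there bears an expected waiting cost $x_i(\theta_i)$ and a worker bears $y_i(\theta_i)$, so that
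\begin{equation}\label{eq:eff}
P_i=p_i+x_i(\theta_i),\qquad W_i=w_i-y_i(\theta_i).
\end{equation}

\begin{assumption}[Cost of waiting]\label{as:wait}
The functions $x_i,y_i:\R\to[0,\infty)$ are continuous, $x_i$ is nondecreasing and $y_i$ is nonincreasing. Their limits satisfy $x_i(+\infty)=y_i(-\infty)=\infty$. The function $\g_ix_i+y_i$ has a unique minimizer $\theta_i^*$, and we denote its minimum by $\kappa_i$.
\end{assumption}

For example, suppose that $k_c$ customers and $k_w$ workers produce $m$ matches per period, and that an unmatched user suffers a disutility $d_c>0$ or $d_w>0$ and tries again. The expected waiting costs are then $d_c(k_c/m-1)$ and $d_w(k_w/m-1)$. The rule $m=\min\{k_c,k_w\}$ of \cite{skm} gives
\[
x_i(\theta)=d_c(e^\theta-1)^+,\qquad y_i(\theta)=d_w(e^{-\theta}-1)^+ .
\]
We call this \emph{frictionless matching}. At most one side of a platform waits, and $\theta_i^*=\kappa_i=0$. The rule $m=k_ck_w/(k_c+k_w)$ gives $x_i=d_ce^\theta$ and $y_i=d_we^{-\theta}$, so that both sides always wait.

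Assumptions~\ref{as:users} and~\ref{as:wait} are in force throughout. We call the market \emph{regular} if $\nu$ is absolutely continuous, or if every $y_i$ is strictly decreasing. Regularity is assumed only where stated.

\section{Allocation of users}\label{se:alloc}

A \emph{state} is a triple $(P,W,N)$ with $N=D(P)\in\Sup(W)$. Note that $N_i>0$ exactly when $P_i<\infty$. A \emph{user equilibrium} at a profile of offers $a$ is a vector $\theta\in(-\infty,\infty]^n$ for which \eqref{eq:eff} and $N=D(P)$ define a state. The value $\theta_i=\infty$ describes a platform that attracts no workers even at the shortest possible wait. The definition excludes the coordination failure in which both sides expect to wait forever at an empty platform.

By \eqref{eq:eff} and $w_i\le\g_ip_i$, every user equilibrium satisfies
\begin{equation}\label{eq:wedge}
\g_iP_i-W_i\ \ge\ \kappa_i ,
\end{equation}
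with equality if and only if $w_i=\g_ip_i$ and $\theta_i=\theta_i^*$. In that case we call Platform $i$ \emph{balanced}. The offer of a balanced platform is determined by $P_i$. A \emph{competitive equilibrium} is a profile, together with a user equilibrium, in which every platform is balanced. We call its prices \emph{market-clearing}. With frictionless matching, this means that nobody waits and $D(p)\in\Sup(\g_1p_1,\dots,\g_np_n)$.

\begin{lemma}[Substitution]\label{le:sub}
Let $T$ be a set of platforms.
\begin{enumerate}
\item[a.] If $P'\ge P$ on $T$ and $P'\le P$ on $T^c$, then $D_T(P')\le D_T(P)$. The inequality is strict if $P'\ne P$ and $P_j<\infty$ for some $j\in T$.
\item[b.] Let $N\in\Sup(W)$ and $N'\in\Sup(W')$. If $W'\ge W$ on $T$ and $W'<W$ on $T^c$, then $N'(T)\ge N(T)$ and $N'(T^c)\le N(T^c)$. The second inequality is strict if $N(T^c)>0$. If $\nu$ is absolutely continuous, the two weak inequalities need only $W'\le W$ on $T^c$.
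\end{enumerate}
\end{lemma}

\begin{proof}
(a) Ties among customers have measure zero, so almost every customer who chooses $T$ under $P'$ also does so under $P$. For strictness it suffices to find a nonempty open set of customers who choose $T$ only under $P$. If $P'_j>P_j$ for some $j\in T$, take those with $P_j<v_j<P'_j$ and all other values very low. Otherwise $P'_k<P_k$ for some $k\in T^c$. Choose $j\in T$ with $P_j<\infty$, and take those with $\max\{0,v_k-P_k\}<v_j-P_j<v_k-P'_k$ and all other values very low.

(b) Since the marginals have no atoms, almost every participating worker has positive utility. Hence almost every worker who chooses a platform in $T$ under $W$ strictly prefers it, under $W'$, to staying out and to all of $T^c$. Likewise, almost every worker who chooses $T^c$ under $W'$ must choose $T^c$ under $W$. This gives the weak inequalities. If $\nu$ is absolutely continuous, all ties have measure zero and the same argument applies with $W'\le W$ on $T^c$.

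For strictness we may assume $N'(T^c)>0$. Define
\[
\phi_W(s)=\max_{k\in T^c}(W_k-s_k)-\max\bigl(\{0\}\cup\{W_j-s_j:j\in T\}\bigr).
\]
Since $\phi_{W'}<\phi_W$, the open sets $\{\phi_W>0\}$ and $\{\phi_{W'}<0\}$ cover $\R^n$. The first meets the support of $\nu$ because $N'(T^c)>0$. The second meets it at points with large $\min_is_i$. By connectedness their intersection meets the support, and so has positive mass. These workers choose $T^c$ under $W$ but not under $W'$.
\end{proof}

We compare two states $(P,W,N)$ and $(P',W',N')$ by sorting the platforms into three classes:
\begin{equation}\label{eq:classes}
\begin{aligned}
U&:\quad P_i'\ge P_i,\quad W_i'\ge W_i,\\
L&:\quad P_i'\le P_i,\quad W_i'<W_i,\\
M&:\quad P_i'>P_i,\quad W_i'<W_i.
\end{aligned}
\end{equation}
The platforms in $M$ have become worse for both sides. If $\nu$ is absolutely continuous, we also allow a platform with $P_i'<P_i$ and $W_i'=W_i$ to be placed in $L$.

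\begin{lemma}[Comparison]\label{le:comp}
Suppose that $U$, $L$ and $M$ partition the platforms.
\begin{enumerate}
\item[a.] If $M\neq\emptyset$, then $N'(M)<N(M)$.
\item[b.] If $M=\emptyset$, then $P'=P$, $N'=N$, and $W_i'=W_i$ whenever $N_i>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Counting workers, Lemma~\ref{le:sub}(b) gives $N'(U)\ge N(U)$. Counting customers, Lemma~\ref{le:sub}(a) gives $N'(U\cup M)<N(U\cup M)$. Subtract the first inequality from the second.

(b) Apply Lemma~\ref{le:sub}(a) to $U$, and then to $L$ with the states interchanged. This gives $N'(U)\le N(U)$ and $N'(L)\ge N(L)$. If $P'_j\ne P_j$ for some $j$, the smaller of the two is finite, so the inequality for the class of $j$ is strict. But Lemma~\ref{le:sub}(b) gives both reverse inequalities. Hence $P'=P$ and $N'=N$. The strict part of Lemma~\ref{le:sub}(b), with $T^c=\{i:W_i'<W_i\}$, now forces $N(T^c)=0$. Interchanging the states gives the same conclusion for $\{i:W_i'>W_i\}$.
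\end{proof}

\begin{lemma}[Classification]\label{le:class}
Consider two user equilibria, at possibly different profiles.
\begin{enumerate}
\item[a.] A platform that is balanced in the unprimed equilibrium belongs to one of the classes \eqref{eq:classes}. It is not in $M$ if it is also balanced in the primed equilibrium, or if it makes the same offer in both.
\item[b.] In a regular market, a platform that makes the same offer in both belongs to $U$ or $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:wedge}, $W_i'-W_i\le\g_i(P_i'-P_i)$. Thus $W_i'\ge W_i$ places $i$ in $U$, while $W_i'<W_i$ places it in $L$ or $M$. If $i$ is balanced in both, equality holds and excludes $M$. If its offer is unchanged, $P_i'>P_i$ implies $\theta_i'>\theta_i$ and hence $W_i'\ge W_i$.

(b) If $\theta_i'\ge\theta_i$, then $i\in U$. Otherwise $P_i'\le P_i$ and $W_i'\le W_i$, and the latter is strict when $y_i$ is strictly decreasing.
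\end{proof}

\begin{theorem}[Allocation of users]\label{th:alloc}
Fix a set $I$ of platforms and the offers of the platforms outside $I$. There are offers for $I$, and a user equilibrium at the resulting profile, in which every platform in $I$ is balanced. In particular, every profile has a user equilibrium, and a competitive equilibrium exists. In a regular market, all user equilibria at a given profile have the same $P$, the same $N$ and the same balanced platforms.
\end{theorem}

\begin{proof}
The last assertion follows from Lemmas~\ref{le:class}(b) and~\ref{le:comp}(b), since a balanced platform has $N_i>0$.

For existence, fix a large $K$. For $i\in I$, let $z_i\in[-K,K]$ be the price, and put $w_i=\g_iz_i$ and $\theta_i=\theta_i^*$. For $j\notin I$, let $z_j=\theta_j\in[-\infty,\infty]$, where an effective wage of $-\infty$ attracts nobody. Demand is continuous on this compact box. By Hall's theorem, a division of the workers' mass among the $n+1$ options can result from optimal choices if and only if each set of options receives at most the mass of workers having an optimal option in that set. The latter mass is upper semicontinuous in $W$. Thus $\Sup$ has nonempty convex values and a closed graph.

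Identify the box with $[0,1]^n$ by increasing homeomorphisms, and apply Kakutani's theorem to
\[
(z,\zeta)\ \mapsto\ \Bigl(\arg\max_{z'}\,z'\cdot\zeta\Bigr)\times\bigl(D(P(z))-\Sup(W(z))\bigr),\qquad \zeta\in[-|\nu|,|\mu|]^n .
\]
We obtain $z$ and an excess demand $\zeta$ such that $\zeta_k>0$ only if $z_k$ is at its upper end, and $\zeta_k<0$ only if $z_k$ is at its lower end. For $j\notin I$, demand vanishes at the upper end and supply at the lower end, so $\zeta_j=0$. Demand is positive at the lower end, so $z_j>-\infty$.

Let $\g=\min_k\g_k$, and suppose that $z_i=K$ for some $i\in I$. Put $T=\{k\in I:z_k\ge\g K/2\}$. For large $K$, effective wages outside $T$ are at most $\g K/2$, whereas $W_i\ge\g K-y_i(\theta_i^*)$. As $K\to\infty$, uniformly in such $z$, the supply to $T$ tends to $|\nu|$ and its demand tends to $0$. Hence $\zeta(T)<0$, although no member of $T$ is at its lower end. This is a contradiction.

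Similarly, if $z_i=-K$, put $T=\{k\in I:z_k\le-K/2\}$. The demand for $T$ tends to $|\mu|$ and its supply to $0$, although no member is at its upper end. So for large $K$ every $z_i$ with $i\in I$ is interior, and $\zeta=0$.
\end{proof}

In a market that is not regular, a profile may have several user equilibria with different throughputs. A \emph{selection} is any measurable rule that picks one for each profile. Each selection defines a game between the platforms.

\section{Equilibrium strategies for throughput competition}\label{se:thr}

We treat an arbitrary number of platforms first. We then strengthen the result for a duopoly and show that the stronger form fails for three platforms.

\subsection{Any number of platforms}

\begin{theorem}[Equilibrium strategies]\label{th:main}
Let Assumptions~\ref{as:users} and~\ref{as:wait} hold.
\begin{enumerate}
\item The competitive equilibrium is unique. Denote its profile by $a^*$ and its state by $(P^*,W^*,N^*)$. It is the only user equilibrium at $a^*$.
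\item In every user equilibrium at a profile $a\neq a^*$, some platform with $a_i\neq a_i^*$ has $N_i<N_i^*$. Thus, for every selection, $a^*$ is a strict Nash equilibrium and a strong equilibrium of the throughput game.
\item If the market is regular, each platform has a unique best response to any offers of its rivals, namely the offer at which it is balanced. The profile $a^*$ is then the only pure Nash equilibrium.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:main}.

Lemma~\ref{le:comp}(a) explains why it does not pay to starve a rival of workers. A deviating platform must become worse for both sides, since its own queue absorbs more than the concession that it makes to one of them. In particular, the rivals whose customers now wait longer do not, taken together, lose any workers.

\subsection{Two platforms}

A \emph{coarse correlated equilibrium} is a distribution over profiles under which no platform gains in expectation by switching to a fixed offer. Mixed and correlated equilibria are special cases. The \emph{regret} of a platform along a finite sequence of profiles is the supremum, over fixed offers, of its total gain from switching to that offer throughout. Let $Q^*=\sum_iN_i^*$.

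\begin{theorem}[Duopoly]\label{th:duo}
Let Assumptions~\ref{as:users} and~\ref{as:wait} hold and let $n=2$. In every user equilibrium at a profile $a$,
\begin{equation}\label{eq:duo}
a_i=a_i^*\ \Longrightarrow\ N_i\ge N_i^*,\qquad\text{and}\qquad a\ne a^*\ \Longrightarrow\ Q<Q^*.
\end{equation}
Consequently, the following hold in the throughput game for every selection.
\begin{enumerate}
\item The only coarse correlated equilibrium is the point mass at $a^*$.
\item In every Nash equilibrium of the repeated game with a common discount factor in $(0,1)$, the profile $a^*$ is played in every period almost surely.
\item Along any finite sequence of profiles, the total shortfall $\sum_t(Q^*-Q_t)$ is at most the sum of the platforms' regrets.
\end{enumerate}
The same statements hold for every $n$ in a logit market.
\end{theorem}

The proof is in Appendix~\ref{ap:duo}.

Thus two competing platforms serve as many users as they could if a single owner set both offers under the same commissions.

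\subsection{Three or more platforms}

\begin{theorem}\label{th:three}
Under Assumptions~\ref{as:users} and~\ref{as:wait}, for every $n$, every user equilibrium at every profile has $Q\le2Q^*$. Among regular markets with $n=3$, frictionless matching and all $\g_i=1$,
\begin{enumerate}
\item the ratio $Q/Q^*$ can be arbitrarily close to $2$, and
\item there is a market whose throughput game has a coarse correlated equilibrium other than $a^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:three}.

Both examples rest on the same effect. When one of three platforms closes, its customers can move to one rival and its workers to the other, so that one lost transaction is replaced by two.

\section{Equilibrium strategies for revenue competition}\label{se:rev}

In this section matching is frictionless, and Platform $i$ chooses any offer with $w_i\le p_i$ to maximize $(p_i-w_i)N_i$. This is the minimum-commission strategy set with $\g_i=1$. We call the market \emph{smooth} if $\nu$ has a positive density, so that $\Sup(W)=\{S(W)\}$, and $D$ and $S$ are continuously differentiable on $\R^n$ with
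\[
\partial_iD_i<0<\partial_iD_j,\qquad \partial_iS_j<0<\partial_iS_i\qquad(j\ne i).
\]
Logit markets are smooth. Smooth markets are regular, so their throughput game has exactly one pure equilibrium.

The \emph{diversion ratio} $-\partial_iD_j/\partial_iD_i$ is the fraction of the marginal customers of Platform $i$ whose alternative is Platform $j$. The workers' diversion ratio is defined in the same way.

\begin{theorem}\label{th:rev}
Consider a smooth market with frictionless matching in which platforms set prices and wages separately. At any pure Nash equilibrium $(p,w)$ of the revenue game, nobody waits and
\begin{equation}\label{eq:div}
\frac{\partial_iD_j(p)}{\partial_iD_i(p)}=\frac{\partial_iS_j(w)}{\partial_iS_i(w)}\qquad\text{for all }i\neq j .
\end{equation}
In particular, for every $n\ge2$, a logit market with $|\mu|\ne|\nu|$ has no pure Nash equilibrium.
\end{theorem}

The proof is in Appendix~\ref{ap:rev}.

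When \eqref{eq:div} fails, a small change in the volume of Platform $i$, in either direction, creates a queue at a rival. That queue gives Platform $i$ a first-order gain.

\section{Discussion}\label{se:disc}

\subsection{Loss of efficiency}

Define welfare as the total value of the customers served, less the costs of the workers employed and all waiting costs. A planner may choose any $\theta^\circ\in\R^n$ and any assignment of users in which each platform receives equal masses $N_i^\circ$ of customers and workers.

\begin{proposition}\label{pr:welfare}
Suppose that $\mu$ and $\nu$ have finite first moments. The planner's welfare exceeds the welfare at $a^*$ by at most
\[
\sum_i(1-\g_i)\bigl(P_i^*N_i^\circ-p_i^*N_i^*\bigr).
\]
In particular, $a^*$ maximizes welfare when all $\g_i=1$.
\end{proposition}

\begin{proof}
Let $u_c(v)\ge0$ and $u_w(s)\ge0$ be the utilities at $a^*$, and let $V$ be their total over all users. The welfare at $a^*$ is $V+\sum_i(1-\g_i)p_i^*N_i^*$. For every $i$ we have $v_i\le u_c(v)+P_i^*$ and $-s_i\le u_w(s)-W_i^*$. Also $x_i(\theta_i^\circ)+y_i(\theta_i^\circ)\ge\kappa_i=\g_iP_i^*-W_i^*$. Summing over the planner's transactions bounds its welfare by $V+\sum_i(1-\g_i)P_i^*N_i^\circ$.
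\end{proof}

With frictionless matching $P^*=p^*$. The bound is then the commission that the platforms would collect, at the equilibrium prices, on the planner's net additional transactions.

\subsection{Market with freelance workers}

The case closest to \cite{skm} has two platforms, frictionless matching, and freelancers with a supply curve $F$. Both platforms are active at $a^*$, so they pay the same wage $\omega$. It is the unique solution of
\[
(D_1+D_2)(\omega/\g_1,\ \omega/\g_2)=F(\omega).
\]
With equal commissions, both charge the price that clears the aggregate market, however unequal the loyalties are. The market share that is a parameter in \cite{skm} becomes the equilibrium quantity $N_1^*/Q^*$. This market is not regular, but Theorem~\ref{th:duo} applies to it for every selection.

\subsection{Market with finitely many prices}

The platforms in \cite{skm} choose between a low and a high price, which need not include the competitive one. The existence of a pure equilibrium for throughput survives with self-interested users, for any finite menus, under a further condition on the workers.

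\begin{proposition}
Let $n=2$ and let $\nu$ have a positive density. When one platform changes its offer, its throughput and the total throughput change with the same sign. Hence the throughput game restricted to any finite sets of offers has a pure Nash equilibrium.
\end{proposition}

\begin{proof}
Let Platform $i$ change its offer. By Lemma~\ref{le:class}(b), its rival is in $U$ or $L$ under either ordering of the two states. Unless $P_i$ and $W_i$ move strictly in opposite directions, so is Platform $i$, and $N$ is unchanged by Lemma~\ref{le:comp}(b). Otherwise order the states so that $M=\{i\}$. Then $N_i'<N_i$ by Lemma~\ref{le:comp}(a). If the rival is in $U$, then $Q'<Q$ by Lemma~\ref{le:sub}(a). If it is in $L$, then $Q'<Q$ by the same argument for workers, whose density is positive. A profile maximizing $Q$ is therefore an equilibrium.
\end{proof}

\section{Summary}\label{se:sum}

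We studied platforms whose self-interested users are rationed by waiting. Under Assumptions~\ref{as:users} and~\ref{as:wait}, the competitive equilibrium is a strong equilibrium of the throughput game. It is the only pure equilibrium in regular markets, and the only coarse correlated equilibrium in duopolies and logit markets. Revenue competition with separately chosen wages can have no pure equilibrium in the same markets.

For three or more platforms, we have not determined in general whether other mixed Nash equilibria can exist, or whether pure uniqueness needs regularity. Our proofs do not cover users who differ in their cost of waiting, increasing returns to scale in matching, or revenue competition with a fixed commission.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{th:main}}\label{ap:main}

By Theorem~\ref{th:alloc} there is a competitive equilibrium, with profile $a^*$ and state $(P^*,W^*,N^*)$. Every $P_i^*$ is finite, so every $N_i^*$ is positive. Take this as the unprimed state, and compare it with any user equilibrium $(P,W,N)$ at any profile $a$. By Lemma~\ref{le:class}(a), the classes \eqref{eq:classes} partition the platforms.

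If $M=\emptyset$, Lemma~\ref{le:comp}(b) gives $P=P^*$ and $W=W^*$. Equality then holds in \eqref{eq:wedge}, so every platform is balanced. Therefore
\begin{equation}\label{eq:Mempty}
M=\emptyset\quad\Longrightarrow\quad a=a^*\ \text{ and }\ \theta=\theta^*.
\end{equation}

(1) By Lemma~\ref{le:class}(a), $M$ is empty for any competitive equilibrium and for any user equilibrium at $a^*$. Both claims follow from \eqref{eq:Mempty}.

(2) If $a\neq a^*$, then $M\ne\emptyset$ by \eqref{eq:Mempty}. By Lemma~\ref{le:class}(a), every member of $M$ has changed its offer. By Lemma~\ref{le:comp}(a), $N(M)<N^*(M)$, so one of them has lost throughput.

(3) Fix the offers of the rivals of Platform $i$. Theorem~\ref{th:alloc} with $I=\{i\}$ gives an offer $b_i$ and a user equilibrium $(P,W,N)$ in which $i$ is balanced. In particular $N_i>0$. Let $(P',W',N')$ be a user equilibrium after $i$ switches to an offer $a_i\neq b_i$.

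By Lemma~\ref{le:class}, the classes partition the platforms and $M\subseteq\{i\}$. If $M$ were empty, Lemma~\ref{le:comp}(b) would give $(P_i',W_i')=(P_i,W_i)$. Platform $i$ would then be balanced at the same effective price, which forces $a_i=b_i$. Hence $M=\{i\}$, and $N_i'<N_i$ by Lemma~\ref{le:comp}(a). In a regular market the profile determines the throughputs, so $b_i$ is the unique best response.

At a pure Nash equilibrium, each platform is therefore balanced in some user equilibrium. By the last assertion of Theorem~\ref{th:alloc}, all are balanced in the same one. The profile is competitive, and so equals $a^*$.\qed

\section{Proof of Theorem \ref{th:duo}}\label{ap:duo}

By Theorem~\ref{th:main}(1), we may assume $a\ne a^*$ in proving \eqref{eq:duo}. Compare the user equilibrium with the competitive one, as in Appendix~\ref{ap:main}. Then $M\neq\emptyset$, and a platform with $a_i=a_i^*$ lies in $U$ or $L$.

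\emph{Two platforms.} At least one of $U$ and $L$ is empty. If $L=\emptyset$, then $P\ge P^*$ and $P\neq P^*$, so $Q<Q^*$ by Lemma~\ref{le:sub}(a). If $U=\emptyset$, both effective wages have strictly fallen, so $Q<Q^*$ by Lemma~\ref{le:sub}(b) with $T=\emptyset$.

Now let $a_i=a_i^*$, so that the rival $j$ is in $M$. If $i\in U$, then $W_i\ge W_i^*$ and $W_j<W_j^*$, and Lemma~\ref{le:sub}(b) gives $N_i\ge N_i^*$. If $i\in L$, then $P_i\le P_i^*$ and $P_j>P_j^*$, and Lemma~\ref{le:sub}(a) gives the same conclusion.

\emph{Logit markets.} Every state satisfies
\[
N_i=(|\mu|-Q)\,e^{(\alpha_i-P_i)/\sigma}=(|\nu|-Q)\,e^{(W_i-\eta_i)/\tau}.
\]
Suppose that $Q\ge Q^*$. The first expression gives $N_i\le N_i^*$ on $U$, and the second gives $N_i<N_i^*$ on the nonempty set $L\cup M$. Summing yields a contradiction, so $Q<Q^*$. The second expression now gives $N_i\ge N_i^*$ on $U$, and the first gives it on $L$. This proves \eqref{eq:duo}.

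\emph{Consequences.} The point mass at $a^*$ is a coarse correlated equilibrium by Theorem~\ref{th:main}. In any coarse correlated equilibrium, the deviation to $a_i^*$ shows that $\mathbb{E}N_i\ge N_i^*$ for every $i$. Hence $\mathbb{E}Q\ge Q^*$, and \eqref{eq:duo} forces $a=a^*$ almost surely.

In the repeated game with discount factor $\lambda$, each platform can play $a_i^*$ forever. Summing the resulting inequalities gives $\sum_t\lambda^t\,\mathbb{E}(Q^*-Q_t)\le0$. Since $Q^*-Q_t$ is nonnegative and vanishes only at $a^*$, statement 2 follows.

Finally, the regret of Platform $i$ is at least $\sum_t(N_i^*-N_{i,t})$. Summing over $i$ gives statement 3.\qed

\section{Proof of Theorem \ref{th:three}}\label{ap:three}

Compare any user equilibrium with the competitive one. Lemma~\ref{le:sub}(a) gives $N(U\cup M)\le N^*(U\cup M)$, and Lemma~\ref{le:sub}(b) gives $N(L\cup M)\le N^*(L\cup M)$. Adding these yields $Q\le2Q^*$.

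\paragraph{A market with finitely many types.}
Index the platforms modulo $3$. Each Platform $i$ has the six groups of users in Table~\ref{ta:ex}, with masses $m_i\le1$ and $\varepsilon$ to be chosen. All unlisted values are $-20$ and all unlisted costs are $20$. Negative numbers are used only for symmetry: since $\g_i=1$, a constant may be added to all values, costs and offers.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|l|}\hline
Group & Mass on each side & Customers' values & Workers' costs\\\hline
Core & $m_i$ & $10$ at $i$, \ $2$ at $i+1$ & $-10$ at $i$, \ $-2$ at $i-1$\\
Marginal & $\varepsilon$ & $1/2$ at $i$ & $-1/2$ at $i$\\
Reserve & $1$ & $-1$ at $i$ & $1$ at $i$\\\hline
\end{tabular}
\caption{The users associated with Platform $i$.}\label{ta:ex}
\end{table}

The \emph{$\delta$-market} is obtained by adding centered Gaussian noise with covariance $\delta^2$ times the identity to every type. It satisfies Assumption~\ref{as:users} and is regular.

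Let $\delta\to0$, and take user equilibria at profiles converging to $a$. Along a subsequence, the effective prices and wages converge in the extended reals, and the mass of each group at each option converges. In the limit,
\begin{itemize}
\item each group uses only options that are optimal for it;
\item each platform receives equal masses of customers and workers;
\item $P_i\ge p_i\ge w_i\ge W_i$, with $P_i=p_i$ or $W_i=w_i$.
\end{itemize}
We call this a \emph{limit outcome}. A platform with positive throughput has $-10\le W_i\le P_i\le10$, so no unlisted option is used.

Let $a^0$ be the profile in which all prices and wages are $0$. For $k=1,2,3$, let $a^k$ have wages equal to prices and
\[
p_k=15,\qquad p_{k+1}=3/2,\qquad p_{k-1}=-3/2 .
\]
In a limit outcome, a platform with price $15$ serves nobody. We call it \emph{closed}.

\paragraph{(1) The factor two.}
Take $m=(1,0,0)$ and $\varepsilon=0$, and consider a limit outcome at $a^1$. At Platform 2, either $P_2=3/2$ and it serves the core customers of Platform 1, or $W_2=3/2$ and it employs its reserve workers. At Platform 3, either $P_3=-3/2$ and it serves its reserve customers, or $W_3=-3/2$ and it employs the core workers of Platform 1. Hence $Q\ge2-o(1)$ at $a^1$ in the $\delta$-market.

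Without noise, total value less total cost is at most $20$. This bound is attained by assigning both core groups to Platform 1 and leaving everyone else out. Each unit of mass assigned differently reduces the total by at least $1$. The noise changes the welfare of any assignment by $O(\delta)$. The competitive equilibrium has no waiting and maximizes welfare by Proposition~\ref{pr:welfare}. Therefore $Q^*=1+O(\delta)$, which proves statement 1.

\paragraph{(2) Another coarse correlated equilibrium.}
Take $m=(1,1,1)$ and $\varepsilon=1/4$. We show that the uniform distribution on $a^0,a^1,a^2,a^3$ is a coarse correlated equilibrium for small $\delta$.

We first claim that in any limit outcome, a platform $j$ with $p_j=w_j\in[-3/2,3/2]$ keeps all its core users. Suppose that some of its core customers use Platform $j+1$. Then $P_{j+1}\ge-2$. Otherwise $W_{j+1}<-2$, so the supply there is at most $1$, while the reserve customers of that platform already demand $1$. Thus a core customer who is not at Platform $j$ obtains utility at most $4$. By symmetry, the same holds for a core worker.

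Now suppose $P_j=p_j$. The core customers obtain at least $17/2$ at Platform $j$, so they all use it and $N_j\ge1$. If $W_j\ge-2$, the core workers obtain at least $8$ there and all use it. If $W_j<-2$, no other worker is willing to use it, so $N_j\ge1$ gives the same conclusion. The case $W_j=w_j$ is symmetric. This proves the claim.

Suppose that Platform $i$ follows the four profiles. In each, one of its sides does not wait. At $a^0$ the core and marginal users of that side all come, so $N_i\ge5/4$. At $a^{i-1}$, with the superscript taken in $\{1,2,3\}$ modulo $3$, its price is $3/2$. It receives either its own core customers and those of the closed platform, or its core and reserve workers. So $N_i\ge2$. At $a^{i+1}$ it receives either its core and reserve customers, or its own core workers and those of the closed platform. Again $N_i\ge2$. Its throughput summed over the four profiles is at least $21/4$.

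Suppose instead that it makes a fixed offer $(p,w)$ with $w\le p$. By the claim, it can obtain another platform's customers only in the one profile where Platform $i-1$ is closed. It can obtain another platform's workers only in the one where Platform $i+1$ is closed. There are three cases.
\begin{enumerate}
\item If $p>1/2$, only core customers are willing to use it, and its summed throughput is at most $4+1=5$.
\item If $w<-1/2$, the same bound follows by counting workers.
\item Otherwise $p,w\in[-1/2,1/2]$, and no reserve user comes. In each profile, at least one side consists only of its own core and marginal users. The sum is at most $4\cdot5/4=5$.
\end{enumerate}

In the $\delta$-market, offers with $p>11$ or $w<-11$ yield throughput $o(1)$ uniformly. The remaining offers form a compact set. Passing to limit outcomes, every fixed offer yields a sum of at most $5+o(1)$, uniformly, while following yields at least $21/4-o(1)$. The distribution is therefore a coarse correlated equilibrium for small $\delta$. It is supported on four distinct profiles, so it is not the point mass at $a^*$.\qed

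\section{Proof of Theorem \ref{th:rev}}\label{ap:rev}

We begin with two observations. First, every user equilibrium at a profile $(p,w)$ has $P\ge p$ and $W\le w$, and one side of Platform $i$ does not wait. By Lemma~\ref{le:sub},
\begin{equation}\label{eq:guar}
N_i\ \ge\ \min\{D_i(p),S_i(w)\}>0 .
\end{equation}
Second, if Platform $i$ replaces its offer by $(P_i,W_i)$, the same state arises from a user equilibrium with $\theta_i=0$. Throughputs are unique by Theorem~\ref{th:alloc}, so this offer earns $(P_i-W_i)N_i$.

Let $(p,w)$ be a pure Nash equilibrium with throughputs $N$ and revenues $\pi_i$. By \eqref{eq:guar}, any positive margin earns positive revenue, so $p_i>w_i$. By the second observation, nobody waits. Thus $D(p)=S(w)=N$.

Fix $i$. For $t$ near $0$, the implicit function theorem gives continuously differentiable vectors $p(t)$ and $w(t)$, equal to $p$ and $w$ outside coordinate $i$, such that
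\[
D_i(p(t))=S_i(w(t))=N_i+t .
\]
The margin $h(t)=p_i(t)-w_i(t)$ is bounded away from $0$ for small $t$. Let $N(t)$, $X(t)$ and $Y(t)$ be the throughputs and the customers' and workers' waiting costs in a user equilibrium at $(p(t),w(t))$. By \eqref{eq:guar}, $N_i(t)\ge N_i+t$. The second observation and the equilibrium property give
\[
\pi_i\ \ge\ N_i(t)\bigl(h(t)+X_i(t)+Y_i(t)\bigr)\ \ge\ (N_i+t)\,h(t).
\]
The right-hand side is differentiable and attains its maximum $\pi_i$ at $t=0$, so it equals $\pi_i+o(|t|)$. Hence the nonnegative quantities $X_i(t)$, $Y_i(t)$ and $N_i(t)-N_i-t$ are all $o(|t|)$.

Now let $j\neq i$. The function $D_i$ is nondecreasing in every rival's price, and $\partial_jD_i$ is bounded below by a positive constant near $p$. So there are $c,r>0$ such that, for small $t$,
\[
N_i(t)=D_i\bigl(p(t)+X(t)\bigr)\ \ge\ N_i+t-O\bigl(X_i(t)\bigr)+c\min\{X_j(t),r\}.
\]
It follows that $X_j(t)=o(|t|)$. The same argument applied to $N_i(t)=S_i(w(t)-Y(t))$ gives $Y_j(t)=o(|t|)$. All waiting costs are therefore $o(|t|)$, and the equality of demand and supply at Platform $j$ becomes
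\[
D_j(p(t))=S_j(w(t))+o(|t|).
\]
Comparing derivatives at $0$, with $p_i'(0)=1/\partial_iD_i(p)$ and $w_i'(0)=1/\partial_iS_i(w)$, gives \eqref{eq:div}.

In a logit market, the two sides of \eqref{eq:div} are $-N_j/(|\mu|-N_i)$ and $-N_j/(|\nu|-N_i)$. Since $N_j>0$, they are equal only if $|\mu|=|\nu|$.\qed

\begin{thebibliography}{99}
\bibitem{ahm} A. Ahmadinejad, H. Nazerzadeh, A. Saberi, N. Skochdopole and K. Sweeney. Competition in ride-hailing markets. SSRN preprint 3461119, 2020.
\bibitem{benassy} J.-P. B\'enassy. Market size and substitutability in imperfect competition: a Bertrand--Edgeworth--Chamberlin model. \emph{Review of Economic Studies} 56(2), 1989.
\bibitem{bdk} F. Bernstein, G. A. DeCroix and N. B. Keskin. Competition between two-sided platforms under demand and supply congestion effects. \emph{Manufacturing \& Service Operations Management} 23(5), 2021.
\bibitem{bgh} S. Berry, A. Gandhi and P. Haile. Connected substitutes and invertibility of demand. \emph{Econometrica} 81(5), 2013.
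\bibitem{cj} B. Caillaud and B. Jullien. Chicken \& egg: competition among intermediation service providers. \emph{RAND Journal of Economics} 34(2), 2003.
\bibitem{friedman} J. W. Friedman. On the strategic importance of prices versus quantities. \emph{RAND Journal of Economics} 19(4), 1988.
\bibitem{ghj} A. Galichon, Y.-W. Hsieh and A. Jacquet. Aggregate stable matching with money burning. Forthcoming; earlier working paper by A. Galichon and Y.-W. Hsieh, 2017.
\bibitem{ghs} A. Galichon, Y.-W. Hsieh and M. Sylvestre. Monotone comparative statics under dual submodularity, with an application to aggregate deferred acceptance. arXiv:2304.12171, version of October 2026.
\bibitem{hl} M. Hu and Y. Liu. Precommitments in two-sided market competition. \emph{Manufacturing \& Service Operations Management} 25(2), 2023.
\bibitem{ks} A. A. Kulkarni and U. V. Shanbhag. A shared-constraint approach to multi-leader multi-follower games. \emph{Set-Valued and Variational Analysis} 22(4), 2014.
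\bibitem{moen} E. R. Moen. Competitive search equilibrium. \emph{Journal of Political Economy} 105(2), 1997.
\bibitem{nz} N. Nisan and E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.
\bibitem{pf} J.-S. Pang and M. Fukushima. Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. \emph{Computational Management Science} 2(1), 2005.
\bibitem{rt} J.-C. Rochet and J. Tirole. Platform competition in two-sided markets. \emph{Journal of the European Economic Association} 1(4), 2003.
\bibitem{skm} M. Sood, A. A. Kulkarni and S. Moharir. Duopolistic platform competition for revenue and throughput. arXiv:2001.11529, 2020.
\bibitem{stahl} D. O. Stahl. Bertrand competition for inputs and Walrasian outcomes. \emph{American Economic Review} 78(1), 1988.
\end{thebibliography}

\end{document}
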